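# Additive Schwarz solvers for hp-FEM discretizations of optimal control problems with hanging nodes of arbitrary level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear-quadratic elliptic control problem without inequality constraints, discretized by conforming hp-finite elements. The mesh arises from a fixed quadrilateral or hexahedral mesh by isotropic dyadic refinement. No balance condition is imposed, so hanging nodes may have any level and may constrain one another in chains of any length. The polynomial degrees obey a minimum rule and are locally comparable. We construct an explicit additive Schwarz preconditioner for the combination $M_N+\sqrt\alpha K_N$ of mass and stiffness matrix. It costs $\mathcal O(N(1+\log p))$ operations for $N$ unknowns and maximal degree $p$. Its condition number is bounded independently of the refinement, the degrees and the regularization parameter $\alpha$

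- in two dimensions, and
- in three dimensions if every edge has the degree of one of its adjacent faces, in particular for uniform degree.

In the remaining three-dimensional cases the bound is $\mathcal O((1+\log p)^2)$, again independently of the refinement and of $\alpha$. The iteration numbers of MINRES for the optimality system obey the same bounds.

## 1 Introduction

Our subject is the iterative solution of the optimal control problem

$$\min_{y,u}\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx, \tag{1}$$

where the state $y\in H^1_{\Gamma_{\mathcal D}}(\Omega)$ satisfies

$$\mathfrak a(y,v):=\int_\Omega (D\nabla y\cdot\nabla v+cyv)\,dx=\int_\Omega (u+f)v\,dx\qquad\forall v\in H^1_{\Gamma_{\mathcal D}}(\Omega). \tag{2}$$

By the work of Schöberl and Zulehner [21, 24], a solver that is robust in $\alpha$ can be built from a preconditioner for $Y_N=M_N+\sqrt\alpha K_N$. For hp-finite elements, Beuchler and Hofer [4] obtained one from the vertex patches of Pavarino [17]. Their analysis does not treat hanging nodes. Their experiments with the boundary concentrated FEM [12] do contain such nodes. They report that this impairs the BPX part of the method, and they suggest simplicial meshes as one remedy.

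Local refinement of hexahedra, however, is normally done with hanging nodes. Several codes allow an element to touch arbitrarily small ones, see [8, 13, 22]. The available solver theory is more restrictive. Fast vertex patch solvers for conforming meshes are given in [7]. Subspace correction for discontinuous Galerkin methods with hp-refinement is analyzed in [19], and low-order refined preconditioning on nonconforming meshes is studied in [20]. The closest result is due to Li and Zheng [15], who treat variable degrees on one-irregular meshes. On hexahedra their conforming decomposition loses a polylogarithmic factor in $p$. Their method is robust for certain coefficient jumps (see also [14]), which we do not consider. We know of no earlier hp-preconditioner whose condition number is proved to be independent of both the degree and the level of the hanging nodes.

This paper provides one. The coarse mesh and the bounds on the coefficients are fixed, and the refinement is isotropic but otherwise arbitrary. The degrees satisfy the minimum rule and the comparability condition of Assumption 3.1. We construct a matrix $C$ with

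$$\mu^{-1}C\preceq Y_N\preceq C$$

uniformly in the refinement, the degrees and $\alpha>0$. Here $\mu=1$ under the edge condition (E) of Section 3, and $\mu=(1+\log p_{\max})^2$ otherwise. Condition (E) holds in two dimensions, for uniform degree, and on balanced meshes whose element degrees depend only on the element size. Setting up and applying $C^{-1}$ takes $\mathcal O(N(1+\log p_{\max}))$ operations. No patch problem has to be solved.

There are two obstacles. First, a polynomial on a large face must be extended into an unbounded number of small elements, and the right extension depends on its frequency. We therefore split functions by physical length scale rather than by mesh level. Second, the extension prescribes traces on further faces, which carry hanging nodes themselves. Losing a constant at each step of such a chain would give an exponential bound. We show that for thin extensions the transfer along a chain is nilpotent up to a small perturbation. For linear extensions it obeys an approximate maximum principle for mixed second derivatives.

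Several ingredients are classical. These are the multilevel norm equivalence [6, 9, 16] and its version for singularly perturbed problems [5], transfinite blending [11], shape functions of boundary layer type [1, 18], and mollifiers that preserve the polynomial degree [2, 3]. One of our extensions resembles the truncation of hierarchical splines [10].

Section 2 states the assumptions on the data, and Section 3 describes the finite element spaces. The preconditioner is defined and analyzed in Section 4. Section 5 discusses special cases and limitations.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the coarse mesh, on $\Gamma_{\mathcal D}$, on the constants in Assumption 2.1 and on the number $\gamma$ in Assumption 3.1. The symbol $\preceq$ has the same meaning for quadratic forms, and $\sim$ denotes a two-sided estimate. The $L_2(\Omega)$ norm is $\|\cdot\|$. Operations are counted in exact arithmetic.

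## 2 Setting of the problem

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The form $\mathfrak a$ is symmetric and $\mathfrak a(v,v)\sim\|v\|_{H^1(\Omega)}^2$ on $H^1_{\Gamma_{\mathcal D}}(\Omega)$. Moreover, $y_d,f\in L_2(\Omega)$ and $\alpha>0$.*

The optimal control is $u=q/\alpha$, where the state $y$ and the adjoint state $q$ solve

$$\langle y,v\rangle_\Omega+\mathfrak a(v,q)=\langle y_d,v\rangle_\Omega,\qquad \mathfrak a(y,v)-\alpha^{-1}\langle q,v\rangle_\Omega=\langle f,v\rangle_\Omega \tag{3}$$

for all $v\in H^1_{\Gamma_{\mathcal D}}(\Omega)$. We put $\varepsilon=\alpha^{1/4}$ and

$$\mathfrak y(v,w)=\langle v,w\rangle_\Omega+\varepsilon^2\mathfrak a(v,w).$$

## 3 Galerkin discretization

### 3.1 Meshes and spaces

Let $\mathcal D_0$ be a conforming mesh of $\Omega$ whose elements are multilinear, bi-Lipschitz images of $[0,1]^d$. The closed set $\Gamma_{\mathcal D}$ is a union of its boundary facets. Bisecting $l$ times in every reference direction gives the mesh $\mathcal D_l$. Its closed members are the *cubes of level $l$*, with side $h=2^{-l}$. Polynomials, derivatives and local norms refer to reference coordinates. This changes $L_2$ and $H^1$ norms only by bounded factors.

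The finite element mesh $\mathcal T$ is **any** finite partition of $\overline\Omega$ into cubes. Its members are the *elements*. A cube that strictly contains an element is *refined*.

The *faces* of a cube are relatively open and have dimension $0,\dots,d$, so the interior counts as a face. A face $g$ inherits the level and the size $h_g$ of its cube. We use three elementary facts.

- **(G1)** A face that meets a face or a cube of the same or a coarser level is contained in it.
- **(G2)** Let $T$ touch a larger cube $\hat T\not\supset T$. Then $T\cap\hat T$ is the closure of a face of $T$, which is relatively open in a face of $\hat T$ of dimension less than $d$.
- **(G3)** A ball of radius $h$ meets at most $n_*$ non-overlapping cubes of side at least $h$, where $n_*$ depends only on $\mathcal D_0$.

A face of an element or of a refined cube is *hanging* if it lies in an element of coarser level. The other faces of elements are *regular*. The remaining faces of refined cubes are *virtual*. By (G1), the regular faces partition $\overline\Omega$, and each hanging face lies in one regular face.

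**Assumption 3.1.** *The degree $p:\overline\Omega\to\{1,2,\dots\}$ is constant on each regular face and lower semicontinuous. On each element $T$ it satisfies $\max_Tp\le\gamma\min_Tp$.*

Let $p_g$ be the value of $p$ on a regular or hanging face $g$, and let $p_T$ be its value in the interior of an element $T$. Lower semicontinuity is the minimum rule: for such faces, $g\subset\overline{g'}$ implies $p_g\le p_{g'}$. On virtual faces we set $p_g=1$. With $\mathcal Q_k$ the polynomials of degree at most $k$ in each variable, the finite element space is

$$\mathbb Y_N=\{v\in C(\overline\Omega):\ v|_{\Gamma_{\mathcal D}}=0,\ v|_g\in\mathcal Q_{p_g}\text{ for all regular }g\}.$$

Its dimension $N$ satisfies $\sum_{T\in\mathcal T}p_T^d\lesssim N+1$. Indeed, $T$ carries $(p_T-1)^d$ interior functions, and the center of every refined cube is a regular vertex. The edge condition reads as follows.

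**(E)** *Either $d=2$, or every regular edge $e\not\subset\Gamma_{\mathcal D}$ bounds a regular two-dimensional face $F$ of the same level with $p_F=p_e$.*

**Remark 3.2.** (a) For constant $p$ and any $\mathcal T$, the space $\mathbb Y_N$ consists of all conforming piecewise $\mathcal Q_p$ functions, and (E) holds.

(b) Call $\mathcal T$ *balanced* if touching elements differ by at most one level. Let element degrees $p_T$ be given that are comparable for touching elements. Define $p_g$ as the least degree of an element that meets $g$, or meets a regular face of the same level bounded by $g$. Every conforming function obeys these bounds, so $\mathbb Y_N$ is the full conforming space.

Assumption 3.1 holds as well. Only one case needs an argument, namely that the closure of a regular face $g'$ meets a coarser regular face $g$ at a point $x$. Then no cube of the level of $g'$ that contains $x$ is refined. Hence all elements entering $p_{g'}$ meet $g$, and $p_g\le p_{g'}$.

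If $p_T$ depends only on the level of $T$, then (E) holds. If a cube around $e$ is refined, take a face between an element and a refined cube. Otherwise take a face at $e$ of least degree.

### 3.2 Expansion by faces

With the Chebyshev polynomials $\mathsf T_m$, define the *profiles*

$$\theta_m(x)=(1-x)\,\frac{1-\mathsf T_m(1-2x)}{2m^2x}.$$

The polynomial $\theta_m$ has degree $m$ and satisfies $\theta_m(0)=1$ and $\theta_m(1)=0$. In particular $\theta_1=1-x$.

Choose integers $1\le m_g\le p_g$. For a face $g$ of a cube $T$ and a function $b$ on $g$, put

$$E_gb=b\prod_i\theta_{m_g}(t_i/h_g),$$

where the $t_i$ are the coordinates of $T$ normal to $g$, measured from $g$. Every continuous $v$ on $T$ has the expansion

$$v=\sum_{g\subset T}E_gb_g(v),\qquad b_g(v)=\Big(v-\sum_{g'\subset\partial g}E_{g'}b_{g'}(v)\Big)\Big|_g. \tag{4}$$

The *bubble* $b_g(v)$ vanishes on $\partial g$ and depends only on $v|_{\overline g}$. For $m_g\equiv1$ we call (4) the *linear expansion*. Let $\mathbb B_g$ be the space of polynomials in $\mathcal Q_{p_g}(g)$ that vanish on $\partial g$. For a vertex it is $\mathbb R$, and for $g\subset\Gamma_{\mathcal D}$ we set $\mathbb B_g=\{0\}$.

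The truncated mesh $\mathcal T_j$ consists of the elements of level at most $j$ and the refined cubes of level $j$. We call its members *cells*. Let $\mathbb V_j$ be the space of continuous, cellwise polynomial functions $v$ such that

- $v=0$ on $\Gamma_{\mathcal D}$,
- $v|_g\in\mathcal Q_{p_g}$ on all faces of the elements in $\mathcal T_j$, and
- the linear expansion of $v$ has no terms from virtual faces of positive dimension.

Thus $\mathbb V_j=\mathbb Y_N$ for large $j$.

For each hanging face $g$, fix a coarser element $T(g)\supset g$. Assume $m_g=1$ on level $j$. Given bubbles $b_g\in\mathbb B_g$ on the non-hanging faces of $\mathcal T_j$, define $v=Xb$ from large cells to small ones by

$$v|_T=\sum_{g\subset T\text{ not hanging}}E_gb_g+\sum_{g\subset T\text{ hanging}}E_gb_g\big(v|_{T(g)}\big). \tag{5}$$

**Lemma 3.3.** *The map $X$ is a bijection onto $\mathbb V_j$ with inverse $v\mapsto(b_g(v))$. Let $\Lambda$ be a closed union of regular faces of level at most $j$, and let $w$ be continuous on $\Lambda$. If $b_g=b_g(w)$ for all regular $g\subset\Lambda$, then $Xb=w$ on $\Lambda$.*

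*Proof.* We use induction on the level. All faces of a hanging face $g$ are hanging. Hence (5) reproduces on $\overline g$ the function already built on the coarser elements. Cells of equal level share the bubbles of their common faces. By (G2), $v$ is continuous.

The term $E_gb_g$ has degree at most $p_g$, and it vanishes on every face whose closure does not contain $g$. So the minimum rule gives $v\in\mathbb V_j$. In the same way, $b_g$ maps $\mathcal Q_{p_g}(g)$ into itself, which shows that $X$ is onto. Finally, all faces of a face in $\Lambda$ lie in $\Lambda$, and by induction they carry the bubbles of $w$. □

Take $j$ large, $m_g\equiv1$, and products of integrated Legendre polynomials in each $\mathbb B_g$. Then (5) yields the usual constrained hierarchical basis of $\mathbb Y_N$. Let $M_N$ and $K_N$ be the mass and stiffness matrices in this basis. The Galerkin discretization of (3) is

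$$\mathcal A\begin{bmatrix}\underline y\\ \underline q\end{bmatrix}=\underline r,\qquad \mathcal A=\begin{bmatrix}M_N&K_N\\K_N&-\alpha^{-1}M_N\end{bmatrix}, \tag{6}$$

and $Y_N=M_N+\sqrt\alpha K_N$ represents $\mathfrak y$.

## 4 The solution of the linear system

### 4.1 The saddle point system

The following estimate is known, see [24].

**Lemma 4.1.** *Let $c_1C\le Y_N\le c_2C$ and $\mathcal P=\operatorname{diag}(C,\alpha^{-1}C)$. Then the eigenvalues of $\mathcal P^{-1}\mathcal A$ have modulus in $[c_1/\sqrt2,\,c_2]$.*

*Proof.* Let first $C=Y_N$. After diagonalizing $\sqrt\alpha K_N$ with respect to $M_N$ and scaling, one is left with the blocks $\frac1{1+t}\left[\begin{smallmatrix}1&t\\t&-1\end{smallmatrix}\right]$, $t>0$. Their eigenvalues have modulus $\sqrt{1+t^2}/(1+t)\in[1/\sqrt2,1]$. Passing to a general $C$ multiplies the singular values by factors between $c_1$ and $c_2$. □

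It remains to precondition $Y_N$.

### 4.2 The additive Schwarz preconditioner

Let $g$ be a face with set of directions $S(g)$. For $t>0$, put

$$\|v\|_{g,t}^2=\sum_{S\subset S(g)}t^{4|S|}\|\partial_S^2v\|_{L_2(g)}^2,\qquad \partial_S^2=\prod_{i\in S}\partial_i^2 .$$

This is the tensor product of the one-dimensional norms $(\|v\|^2+t^4\|v''\|^2)^{1/2}$. For a vertex it is the absolute value.

**Extension at scale $\delta=2^{-j}$.** On the faces of $\mathcal T_j$ we set

$$m_g=\min\{p_g,\lfloor\sqrt{h_g/\delta}\rfloor\},\qquad \delta_g=h_g/m_g^2,\qquad |b|_{g,j}^2=\delta_g^{\,d-\dim g}\|b\|^2_{g,\delta_g}. \tag{7}$$

The map (5) with these profiles is denoted by $X_j$. It extends a bubble into a layer of width $\delta_g\sim\max\{\delta,h_g/p_g^2\}$. The choice $m_g\equiv1$, $\delta_g=h_g$ gives a map $X_j^*$ and norms $|\cdot|_{g,*}$.

**Prolongation.** Define $J_jv$ as follows. On elements of level less than $j$, leave $v$ unchanged. On each child of a refined cube of level $j-1$, take the linear expansion of $v$ and keep only the terms from vertices and hanging faces. The argument of Lemma 3.3 shows that $J_j$ maps $\mathbb V_{j-1}$ into $\mathbb V_j$. We put

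$$P_j=\cdots J_{j+2}J_{j+1}:\ \mathbb V_j\to\mathbb Y_N .$$

**Active faces.** Let $j_0$ be the least $j\ge0$ with $2^{-j}\le\varepsilon$. Let $p_0$ be the integer provided by Lemma 4.3 below, which depends only on $\mathcal D_0$ and $\gamma$. Define

$$\Lambda_j=\bigcup\{g\text{ regular}:\ h_g>p_g^22^{-j}\},\qquad \Lambda_*=\bigcup\{g\text{ regular of level}\le j_0:\ p_g<p_0\}.$$

These sets are closed. Indeed, a point in the closure of a regular face $g$ lies in a regular face $F$ with $h_F\ge h_g$ and $p_F\le p_g$. On $\Lambda_j$ the polynomials have no structure finer than $2^{-j}$.

Let $\mathcal I_j$ consist of the non-hanging faces of $\mathcal T_j$ that lie outside $\Lambda_{j-1}$ if $j>j_0$, and outside $\Lambda_*$ if $j=j_0$. Let $\mathcal I_*$ consist of the regular faces in $\Lambda_*$. We introduce

- the matrix $R_j$ of $P_jX_j$, restricted to the bubbles on $\mathcal I_j$,
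- the matrix $R_*$ of $P_{j_0}X_{j_0}^*$, restricted to the bubbles on $\mathcal I_*$,
- the block diagonal Gram matrices $D_j$ and $D_*$ of $\sum_{\mathcal I_j}|b_g|_{g,j}^2$ and $\sum_{\mathcal I_*}|b_g|_{g,*}^2$.

The preconditioner is the finite sum

$$C^{-1}=\varepsilon^{-2}\Big(4^{-j_0}R_*D_*^{-1}R_*^\top+\sum_{j\ge j_0}4^{-j}R_jD_j^{-1}R_j^\top\Big). \tag{8}$$

### 4.3 Stability of the extensions

Fix $j$ and $\delta=2^{-j}$, and write $\delta_T$ for the width (7) of the interior of a cell $T$. By Assumption 3.1,

$$\delta_g\sim\delta_T\ \text{ for the faces $g$ of }T,\qquad \delta_T\lesssim\delta_{\hat T}\ \text{ if $T$ touches a larger cell }\hat T. \tag{9}$$

For piecewise smooth, possibly discontinuous functions we use the norms

$$\|v\|_j^2=\sum_{\omega\in\mathcal D_j}\|v\|_{\omega,\delta}^2,\qquad |\!|\!|v|\!|\!|^2=\sum_{T\in\mathcal T_j}\|v\|_{T,\delta_T}^2 .$$

For cellwise smooth $v$ we have $\|v\|_j\le|\!|\!|v|\!|\!|$. For $v\in\mathbb V_j$ the two norms are equivalent. This holds because either $\delta_T\le4\delta$, or $\delta_T=h_T/p_T^2$ and the inverse inequality $\|\partial_iv\|_{L_2(T)}\lesssim p_T^2h_T^{-1}\|v\|_{L_2(T)}$ applies.

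On an interval of length at least $t$, one has $t|v(x)|^2\lesssim\|v\|^2+t^4\|v''\|^2$. Taking tensor products gives

$$t^{\dim g-\dim g'}\|v\|_{g',t}^2\lesssim\|v\|_{g,t}^2\qquad(t\le h_g) \tag{10}$$

for every face or axis-parallel slice $g'$ of $g$.

**Lemma 4.2.** *For every face $g$ of a cell $T$,*

$$|b_g(v)|_{g,j}\lesssim|v|_{g,j}\lesssim\|v\|_{T,\delta_T},\qquad \|E_gb\|_{T,\delta_T}\lesssim|b|_{g,j}.$$

*The same holds for the linear expansion, with $|\cdot|_{g,*}$ and $h_T$ in place of $|\cdot|_{g,j}$ and $\delta_T$.*

*Moreover, let $\rho\ge1$, and let $\zeta$ be a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Replacing each profile $\theta_m(x)$ by $\theta_m(x)\zeta(m^2x/\rho)$ changes $E_gb_g(v)$ by at most $C\rho^{-1/2}|v|_{g,j}$ in the norm $\|\cdot\|_{T,\delta_T}$.*

*Proof.* The function $\mathsf T_m(1-2z)$ is bounded, uniformly in $m$, for complex $z$ within distance $m^{-2}$ of $[0,1]$. The maximum principle on $|z|\le m^{-2}$ and Cauchy's formula give

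$$|\theta_m^{(k)}(x)|\lesssim m^{2k}(1+m^2x)^{-1},\qquad k\le2,\quad x\in[0,1].$$

With $t=m^{-2}$, the squared norm $\|\cdot\|_{(0,1),t}^2$ of the profile is therefore $\mathcal O(t)$. That of the part removed by the cutoff is $\mathcal O(t/\rho)$. All assertions follow from (9), (10) and induction on $\dim g$ in (4). □

Consequently,

$$\sum_g|b_g(v)|_{g,j}^2\lesssim\|v\|_j^2\qquad\forall v\in\mathbb V_j. \tag{11}$$

The converse is the main difficulty, since (5) is a recursion of unbounded depth.

Call a closed union $\Lambda$ of regular faces of level at most $j$ *admissible* if each face $g\not\subset\Lambda$ of an element in $\mathcal T_j$ satisfies

$$p_g\ge p_0\quad\text{or}\quad h_g\le2p_g^2\delta .$$

The sets $\Lambda_j$ and $\Lambda_{j-1}$ are admissible, and so is $\Lambda_*$ for $j=j_0$. On discontinuous functions $v=(v_T)$, define the transfer operator

$$(Hv)_T=\sum_{g\subset T\text{ hanging},\ g\not\subset\Lambda}E_gb_g(v_{T(g)}).$$

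**Lemma 4.3.** *There is an integer $p_0$, depending only on $\mathcal D_0$ and $\gamma$, such that*

$$|\!|\!|v|\!|\!|\lesssim|\!|\!|v-Hv|\!|\!|$$

*for every $j$ and every admissible $\Lambda$. In particular, if $b_g=0$ for all $g\subset\Lambda$, then*

$$\|X_jb\|_j^2\lesssim\sum_g|b_g|_{g,j}^2. \tag{12}$$

*Proof.* The constants in the first two steps do not depend on $p_0$.

*1. Boundedness.* Let $g$ be a hanging face of $T$ and let $\hat T=T(g)$. By (G2), $T\cap\hat T$ is the closure of a face $g^*$ of $T$, which is open in a $k$-dimensional face $F$ of $\hat T$ with $k<d$. From (9) and (10),

$$|v_{\hat T}|_{g,j}^2\lesssim|v_{\hat T}|_{g^*,j}^2\lesssim\frac{\delta_T}{\delta_{\hat T}}\ \delta_{\hat T}^{\,d-k}\,\|v_{\hat T}\|_{g^*,\delta_{\hat T}}^2 .$$

For fixed $\hat T$ and $F$, the sets $g^*$ have bounded overlap by (G3). Summing over them and using Lemma 4.2 shows that $H$ is bounded. It also shows that the terms with $\delta_{\hat T}>\rho\,\delta_T$ form an operator of norm $\mathcal O(\rho^{-1/2})$.

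*2. Localization.* Delete these terms, and cut off all profiles as in Lemma 4.2. The resulting operator $H_\rho$ satisfies $\|H-H_\rho\|\lesssim\rho^{-1/2}$. Suppose that $(H_\rho v)_T(x)\ne0$. Then there are a larger cell $\hat T$ and a point $\hat x\in\hat T$ with

$$v_{\hat T}(\hat x)\neq0,\qquad |x-\hat x|\le C\rho\,\delta_T,\qquad \delta_{\hat T}\le\rho\,\delta_T. \tag{13}$$

Let $Z$ be the restriction to the cells with $h_T>2p_0^2\delta$, and let $n=n_*$. Fix $\rho$ so large that $\|(ZH)^n-(ZH_\rho)^n\|\le\frac12$. This choice does not depend on $Z$.

*3. Nilpotency.* Suppose that $(ZH_\rho)^nv$ does not vanish at a point $x$ of a cell $T$. Then $h_T>2p_0^2\delta$, and $T$ has a face outside $\Lambda$. Admissibility gives $p_T\ge p_0$, and hence $\delta_T\le h_T/p_0^2$.

Apply (13) $n$ times. This produces $n$ further cells of strictly increasing size, all within distance $Cn\rho^n\delta_T$ of $x$. Choose $p_0^2\ge Cn\rho^n$. Then $n_*+1$ cells of side at least $h_T$ meet a ball of radius $h_T$, which contradicts (G3). Hence $(ZH_\rho)^n=0$ and $\|(ZH)^n\|\le\frac12$.

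*4. Conclusion.* The operator $H$ transfers only from larger to smaller cells, so $ZH=ZHZ$. With $r=v-Hv$ we get $Zv=(I-ZH)^{-1}Zr$, and the inverse is bounded by step 3. The remaining cells occupy at most $2+2\log_2p_0$ levels. On them, the same number of substitutions in $v=Hv+r$ completes the estimate.

Finally, let $v=X_jb$ with $b_g=0$ on $\Lambda$. Then $v$ vanishes on $\Lambda$ by Lemma 3.3. So $v-Hv$ is the first sum in (5), and (12) follows from Lemma 4.2. □

We now turn to the linear expansion. Let $\omega$ be a cube of level $l$ and side $h$, and let $v_l$ be a function on $\omega$ with $A=h^{-d/2}\|v_l\|_{\omega,h}<\infty$. Obtain $v_{i+1}$ from $v_i$ as follows. On each child of a refined cube of level $i$ in $\omega$, take the linear expansion and delete any subset of its terms. Elsewhere change nothing. Let $v_\infty$ be the final function.

**Lemma 4.4.** *All $v_i$ satisfy $\|v_i\|_{L_\infty(\omega)}\lesssim A$. Suppose that no vertex term is deleted, and let $I_k$ be multilinear interpolation on the cubes of level $k$. Then*

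$$\|v_\infty-I_kv_k\|_{L_\infty(\omega)}\lesssim2^{-3(k-l)/2}A,\qquad k\ge l.$$

*Proof.* By scaling, assume $l=0$ and $h=1$. For a set $S$ of directions, let $a_S(i)$ be the supremum of $\|\partial_S^2v_i\|_{L_2(\sigma)}$ over all slices $\sigma$ with directions $S$ of the cubes of level $i$ in $\omega$. For $S=\emptyset$ this is the maximum norm. By (10), $a_S(0)\lesssim A$.

Consider the linear expansion of $v_i$ on a child. A term $E_gb_g$ is affine in every direction outside $S(g)$. Hence $\partial_S^2$ annihilates it unless $S\subset S(g)$, and (4) gives $\partial_{S(g)}^2b_g=\partial_{S(g)}^2v_i|_g$.

The terms with $S(g)=S$ enter with nonnegative weights whose sum is at most one. They contribute at most $a_S(i)$ on any slice.

For $S(g)\supsetneq S$, use that $|b(x)|\lesssim t^{3/2}\|b''\|$ whenever $b$ vanishes at both ends of an interval of length $t$. Applied in the directions $S(g)\setminus S$, this bounds the contribution by $C2^{-3i/2}a_{S(g)}(i)$. Therefore

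$$a_S(i+1)\le a_S(i)+C2^{-3i/2}\sum_{S'\supsetneq S}a_{S'}(i).$$

Since $\prod_i(1+C2^{-3i/2})$ converges, all $a_S(i)$ are $\mathcal O(A)$.

The same inequality for $b$ now shows that, on cubes of level $i$ or $i+1$, each non-vertex term of $v_i$ is $\mathcal O(2^{-3i/2}A)$ in the maximum norm. This bounds both $v_k-I_kv_k$ and $v_{i+1}-v_i$. Summation over $i\ge k$ finishes the proof. □

Let $\mathbb S_k\subset H^1_{\Gamma_{\mathcal D}}(\Omega)$ be the multilinear finite element space on $\mathcal D_k$. We use the classical norm equivalence for uniform refinement [9, 16]:

$$\|v\|_{H^1(\Omega)}^2\sim\|v\|^2+\sum_{k\ge0}4^k\operatorname{dist}_{L_2}(v,\mathbb S_k)^2\qquad\forall v\in H^1_{\Gamma_{\mathcal D}}(\Omega). \tag{14}$$

**Corollary 4.5.** *(a) For arbitrary $v_j\in\mathbb V_j$, the function $v=\sum_{j\ge j_0}P_jv_j$ satisfies*

$$\mathfrak y(v,v)\lesssim\varepsilon^2\sum_{j\ge j_0}4^j\|v_j\|_j^2 .$$

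*(b) For bubbles on $\mathcal I_*$, one has $\|X_{j_0}^*b\|_{j_0}^2\lesssim\sum_g|b_g|_{g,*}^2$.*

*Proof.* (a) Apply Lemma 4.4 on each cube of level $j$. This gives $\|P_jv_j\|\lesssim\|v_j\|_j$ and

$$\operatorname{dist}_{L_2}(P_jv_j,\mathbb S_k)\lesssim2^{-3(k-j)/2}\|v_j\|_j\qquad(k\ge j).$$

Hence $2^k\operatorname{dist}_{L_2}(v,\mathbb S_k)\lesssim\sum_j2^{-|k-j|/2}\,2^j\|v_j\|_j$ for all $k$. Young's inequality and (14) bound $\varepsilon^2\|v\|_{H^1(\Omega)}^2$. The bound for $\|v\|^2$ follows from the Cauchy–Schwarz inequality, because $\sum_{j\ge j_0}\varepsilon^{-2}4^{-j}\le\frac43$.

(b) Write $X^*_{j_0}b=\sum_lv^{(l)}$, where $v^{(l)}$ comes from the bubbles of level $l$. Let $\beta_l^2$ be the sum of their squared norms. The function $v^{(l)}$ vanishes on coarser elements. On a cube of level $l$, it is obtained from $\sum E_gb_g$ by the process of Lemma 4.4, keeping only the hanging terms and stopping at level $j_0$.

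We claim that its support shrinks geometrically. Let $T$ be a refined cube. If one child of $T$ is an element, then that child contains no finer cells. Otherwise, the $2^d$ central grandchildren of $T$ have no hanging faces, so the function vanishes on them. In both cases, the grandchildren that take part in the process and carry a nonzero function cover at most the fraction $\lambda=1-2^{-d}$ of $T$.

Together with Lemmas 4.2 and 4.4, this bounds the $L_2$ norm of $v^{(l)}$ on the cells of level $l+n$ by $C\lambda^{n/4}\beta_l$. Young's inequality gives $\|X^*_{j_0}b\|^2\lesssim\sum_l\beta_l^2$. This function has degree at most $p_0$, so its norm $\|\cdot\|_{j_0}$ is equivalent to its $L_2$ norm. □

### 4.4 A stable decomposition

Put $\mu=1$ if (E) holds, and $\mu=(1+\log p_{\max})^2$ otherwise.

**Lemma 4.6.** *Let $y\in\mathbb Y_N$, and let $s_j$ be its $L_2$ projection onto $\mathbb S_j$. There are $y_j\in\mathbb V_j$ with $y_j=y$ on $\Lambda_j$ and*

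$$\sum_{j\ge0}4^j\|y_j-s_j\|_j^2\lesssim\mu\,\|y\|_{H^1(\Omega)}^2 .$$

*Proof.* We smooth $y$ on each cell separately and then restore the degrees and the continuity. Throughout, $\delta=2^{-j}$. By (14), $\sum_j4^j\|y-s_j\|^2\lesssim\|y\|_{H^1(\Omega)}^2$.

*1. Smoothing.* Fix $\kappa\in C_c^\infty(0,1)$ with integral one, and define on $[0,1]$

$$A_tv(x)=\int_0^1\kappa(\xi)\,v\big((1-t)x+t\xi\big)\,d\xi,\qquad G=2A_t-A_{2t}.$$

On an element $T$ of level at most $j$, we use $G$ in each variable with $t=\delta/(4h_T)$. The operator $G$ does not raise the degree, and it reproduces affine functions. After scaling to $T$, its kernel is supported within distance $\delta$ of the diagonal, and the $k$th derivatives of the kernel are $\mathcal O(\delta^{-1-k})$.

Let $\omega\subset T$ be a cube of level $j$, and let $\omega^*$ be the union of $\omega$ and its neighbors of level $j$ in $T$. For every affine $\ell$,

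$$\|G^{\otimes d}y-s_j\|_{\omega,\delta}\le\|G^{\otimes d}(y-\ell)\|_{\omega,\delta}+\|\ell-s_j\|_{L_2(\omega)}\lesssim\|y-\ell\|_{L_2(\omega^*)}+\|y-s_j\|_{L_2(\omega)} .$$

The seminorm $\sigma_j(y)=\big(\sum_\omega\inf_\ell\|y-\ell\|_{L_2(\omega^*)}^2\big)^{1/2}$ is bounded by $C\|y\|_{L_2(T)}$ and by $C\delta^2|y|_{H^2(T)}$. The identity $H^1=(L_2,H^2)_{1/2,2}$ on the unit cube and scaling therefore give $\sum_j4^j\sigma_j(y)^2\lesssim\|\nabla y\|_{L_2(T)}^2$.

Next, let $\mathcal C_j$ be the set of elements in $\mathcal T_j$ with $p_T^2\delta\le\gamma^2h_T$. On these, the inverse inequality gives

$$\delta^{2|S|}\|\partial_S^2y\|_{L_2(T)}\lesssim\delta\,(p_T^2\delta/h_T)\,\|\nabla y\|_{L_2(T)}\qquad(S\neq\emptyset).$$

The factors $(p_T^2\delta/h_T)^2$ have a bounded sum over these $j$.

Define a discontinuous function $w^j$ on $\mathcal T_j$ by

$$w^j_T=\begin{cases}y&\text{on elements }T\subset\Lambda_j,\\ G^{\otimes d}y&\text{on the other elements},\\ s_j&\text{on refined cubes}.\end{cases}$$

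Elements in $\Lambda_j$ belong to $\mathcal C_j$, and $\partial_S^2s_j=0$ on cubes of level $j$ for $S\ne\emptyset$. We have thus shown

$$\sum_j4^j\eta_j^2\lesssim\|y\|_{H^1(\Omega)}^2,\qquad \eta_j^2:=\|w^j-s_j\|_j^2+\sum_{T\in\mathcal C_j}\ \sum_{\omega\in\mathcal D_j,\ \omega\subset T}\|y-s_j\|_{\omega,\delta}^2. \tag{15}$$

If a cell $T$ is not contained in $\Lambda_j$, then all its faces have $\delta_g\sim\delta$. We shall estimate traces on such faces by (10) on the adjacent cubes of level $j$. By (G3), each of these cubes is used a bounded number of times. Since $s_j$ is continuous and vanishes on $\Gamma_{\mathcal D}$, subtracting it shows that the following traces have total squared norm $\sum|\cdot|_{g,j}^2\lesssim\eta_j^2$:

- the jumps $w^j_T-w^j_{T'}$ on faces $g$ of $T$ with $g\subset T'$,
- the traces of $w_T^j$ on faces in $\Gamma_{\mathcal D}$,
- the traces of $y-w^j_T$ on faces in $\Lambda_j$.

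For the last item, note that such a face lies in an element of $\mathcal C_j$, by Assumption 3.1.

*2. Degrees.* For each regular face $g\not\subset\Lambda_j$ of $\mathcal T_j$, choose an element $T$ that has $g$ as a face. Let $b_g^j\in\mathbb B_g$ be the best approximation of $b_g(w_T^j)$ in $|\cdot|_{g,j}$, and let $\pi_{g,j}$ be its error. We claim

$$\sum_j4^j\sum_g\pi_{g,j}^2\lesssim\mu\,\|y\|_{H^1(\Omega)}^2. \tag{16}$$

Faces in $\Gamma_{\mathcal D}$ are covered by step 1. For the other vertices and for element interiors, $\pi_{g,j}=0$. In the remaining cases, Lemma 4.2 gives $\pi_{g,j}\lesssim|w_T^j-z|_{g,j}$ for any $z\in\mathcal Q_{p_g}(g)$.

If $\dim g=d-1$, take $z=G^{\otimes(d-1)}(y|_g)$. With $x_\perp$ the normal coordinate,

$$|w_T^j-z|_{g,j}^2\lesssim\delta\int_g\Big(\int_0^\delta|\partial_\perp y|\,dx_\perp\Big)^2 .$$

Multiply by $\delta^{-2}$ and sum over $j$. By Hardy's inequality, the result is $\mathcal O(\|\nabla y\|_{L_2(T)}^2)$.

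Now let $d=3$ and let $g$ be an edge. Under (E), take the face $F$ with $p_F=p_g$, and choose $T$ to have $F$ as a face. The polynomial $z$ just constructed on $F$ has degree at most $p_g$. By (10), $|w_T^j-z|_{g,j}\lesssim|w_T^j-z|_{F,j}$, which has already been estimated.

Without (E), let $z$ be the mean of $y$ over $T$. Poincaré's inequality on dyadic squares gives

$$\Big(\delta^{-2}\int_{(0,\delta)^2}|v|\Big)^2\lesssim\Big(1+\log\frac h\delta\Big)\Big(h^{-2}\|v\|^2+\|\nabla v\|^2\Big)$$

for $v\in H^1((0,h)^2)$. We apply this to $y-z$ on the cross sections of $T$ and obtain

$$4^j\pi_{g,j}^2\lesssim\big(1+\log(h_g/\delta)\big)\,\|\nabla y\|_{L_2(T)}^2 .$$

Only the scales $1\le h_g/\delta\le p_g^2$ occur. This proves (16).

*3. Continuity.* Put $b_g^j=b_g(y)$ on regular faces in $\Lambda_j$, and $b_g^j=b_g(s_j)$ on virtual faces. Let $y_j=X_jb^j$. By Lemma 3.3, $y_j\in\mathbb V_j$ and $y_j=y$ on $\Lambda_j$.

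The error $e=y_j-w^j$ vanishes on cells contained in $\Lambda_j$. On any other cell $T$, its bubbles are

$$b_g(e_T)=\begin{cases}b_g(y-w_T^j)&\text{if }g\subset\Lambda_j,\\ b_g^j-b_g(w_T^j)&\text{if $g\not\subset\Lambda_j$ is not hanging},\\ b_g(e_{T(g)})+b_g(w^j_{T(g)}-w_T^j)&\text{if $g\not\subset\Lambda_j$ is hanging}.\end{cases}$$

The terms $b_g(e_{T(g)})$ make up $He$ for $\Lambda=\Lambda_j$. All other terms were estimated in steps 1 and 2. Lemmas 4.2 and 4.3 give

$$\|e\|_j^2\lesssim|\!|\!|e-He|\!|\!|^2\lesssim\eta_j^2+\sum_g\pi_{g,j}^2 .$$

The assertion follows from (15) and (16). □

### 4.5 Final condition number and complexity estimates

**Theorem 4.7.** *Let Assumptions 2.1 and 3.1 hold, and let $C$ be defined by (8). Then*

$$\mu^{-1}C\preceq Y_N\preceq C,$$

*where $\mu=1$ under (E) and $\mu=(1+\log p_{\max})^2$ otherwise. The constants do not depend on the refinement, on the degrees or on $\alpha$.*

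*Proof.* By the additive Schwarz lemma [23, Chapter 2], $\underline y^\top C\underline y$ is the minimum of

$$\varepsilon^2\Big(4^{j_0}\sum_{g\in\mathcal I_*}|b_g^*|_{g,*}^2+\sum_{j\ge j_0}4^j\sum_{g\in\mathcal I_j}|b_g^j|_{g,j}^2\Big) \tag{17}$$

over all representations $y=P_{j_0}X_{j_0}^*b^*+\sum_jP_jX_jb^j$. Such representations are constructed below. By (12) and Corollary 4.5, $\mathfrak y(y,y)$ is bounded by a constant times (17) for each of them. This is the upper estimate.

For the lower estimate, take the functions $y_j$ of Lemma 4.6. For large $j$ we have $\Lambda_j=\overline\Omega$ and $y_j=y$. Since $P_{j-1}=P_jJ_j$,

$$y=P_{j_0}y_{j_0}+\sum_{j>j_0}P_jz_j,\qquad z_j=y_j-J_jy_{j-1}\in\mathbb V_j .$$

The function $z_j$ vanishes on $\Lambda_{j-1}$, so $z_j=X_jb^j$ with bubbles on $\mathcal I_j$. The operator $J_j$ fixes $\mathbb S_{j-1}$, and by Lemma 4.2 it is bounded from $\|\cdot\|_{j-1}$ to $\|\cdot\|_j$. Hence

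$$\|z_j\|_j\lesssim\|y_j-s_j\|_j+\|s_j-s_{j-1}\|+\|y_{j-1}-s_{j-1}\|_{j-1}.$$

By (11), (14) and Lemma 4.6, the terms $j>j_0$ in (17) are $\mathcal O(\mu\,\mathfrak y(y,y))$.

It remains to split $y_{j_0}$. For $g\in\mathcal I_*$, let $b_g^*$ be its bubble in the linear expansion. The elements having these faces have degree at most $\gamma p_0$. So Lemma 4.2 and the inverse inequality give $\sum|b_g^*|_{g,*}^2\lesssim\|y_{j_0}\|^2$.

By Lemma 3.3, $y_{j_0}-X_{j_0}^*b^*$ vanishes on $\Lambda_*$. It therefore equals $X_{j_0}b^{j_0}$ with bubbles on $\mathcal I_{j_0}$. By (11) and Corollary 4.5(b), $\sum|b_g^{j_0}|_{g,j_0}^2\lesssim\|y_{j_0}\|_{j_0}^2$. Finally, $\varepsilon^24^{j_0}\le\max\{4,\varepsilon^2\}$, and thus

$$\varepsilon^24^{j_0}\|y_{j_0}\|_{j_0}^2\lesssim\varepsilon^24^{j_0}\big(\|y\|^2+\|y_{j_0}-s_{j_0}\|_{j_0}^2\big)\lesssim\mu\,\mathfrak y(y,y).\qquad\square$$

**Theorem 4.8.** *Under Assumption 3.1, setting up and applying $C^{-1}$ takes $\mathcal O(W)$ operations, where*

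$$W=\sum_{T\in\mathcal T}p_T^d(1+\log p_T)\lesssim(N+1)(1+\log p_{\max}).$$

*Proof.* The faces and their types are found in one pass through the refinement trees. Polynomials on elements are stored by their tensor Legendre coefficients.

*Diagonal blocks.* Each block of $D_j$ and $D_*$ is a scaled Kronecker product of one-dimensional Gram matrices. Use the basis $\psi_k$, $0\le k\le p_g-2$, where $\psi_k''$ is the Legendre polynomial $L_k$ and $\psi_k$ vanishes at both ends. Then $\psi_k$ is a combination of $L_{k-2}$, $L_k$ and $L_{k+2}$, with negative indices omitted. The Gram matrices are therefore banded, and a block is inverted in $\mathcal O(p_g^{\dim g})$ operations.

*Elements.* One evaluation of (5) on an element costs $\mathcal O(p_T^d)$. Indeed, the profiles and the one-dimensional matrices for restriction to a subinterval are computed by three-term recurrences in $\mathcal O(p_T^2)$ operations. These matrices act only on traces with at most $d-1$ variables, at cost $\mathcal O(p_T^d)$. The traces of a large element are computed once per scale and charged to that element.

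For $j>j_0$, the function $X_jb^j$ vanishes on an element $T\in\mathcal T_j$ unless $2^{-j}\le h_T\le2p_T^22^{-j}$. So each element is visited for $\mathcal O(1+\log p_T)$ values of $j$.

*Refined cubes.* We add up all scales by the recursion $v_j=J_jv_{j-1}+X_jb^j$. On a refined cube, $v_j$ is determined by its vertex values and the traces of the adjacent elements. Only the vertex values are stored. To compute them, and those of the children, one evaluates these traces at a bounded number of points. For a refined cube $T$ this costs $\mathcal O(1+\sum_gp_g^{d-1})$, summed over its non-virtual faces $g$ of positive dimension.

Each such pair $(T,g)$ splits into at least two pairs $(T',g')$, where $T'$ is a child of $T$ and $g'\subset g$ has the same dimension and degree. The pairs form a forest whose leaves belong to elements of degree at least $p_g$. Each tree has more leaves than inner nodes, so the total cost is $\mathcal O(\sum_Tp_T^d)$.

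The conversion to the hierarchical basis is done elementwise by (4) at the same cost. The transposed matrices are applied by running these linear operations in reverse. □

**Corollary 4.9.** *Let Assumptions 2.1 and 3.1 hold, and let $0<\tau<1$. MINRES for (6) with the preconditioner $\operatorname{diag}(C,\alpha^{-1}C)$ reduces the preconditioned residual by the factor $\tau$ in $\mathcal O(\mu\log(2/\tau))$ steps.*

*If the coarse elements are affine and $D$ and $c$ are constant on each element, the total work is $\mathcal O(\mu W\log(2/\tau))$. The constants do not depend on the refinement, on the degrees or on $\alpha$.*

*Proof.* By Lemma 4.1 and Theorem 4.7, the spectrum lies in two symmetric intervals with ratio $\mathcal O(\mu)$. The Chebyshev estimate for the squared operator gives the number of steps.

Under the additional assumptions, $M_N$ and $K_N$ are applied in $\mathcal O(\sum_Tp_T^d)$ operations. This follows from (5), from the orthogonality of the Legendre polynomials and from the recurrence for their derivatives. □

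## 5 Special cases and limitations

**Boundary concentrated FEM.** Consider a balanced mesh with finest level $L$ and with $\sim2^{(L-k)(d-1)}$ elements of level $L-k$. Let their degree depend only on $k$ and be $\sim1+k$. By Remark 3.2, condition (E) holds. Moreover, $W\sim N$. For data as in Corollary 4.9, the optimality system is therefore solved in $\mathcal O(N\log(2/\tau))$ operations, uniformly in $\alpha$. This covers hanging-node meshes of the kind used in the experiments of [4], in two and three dimensions.

**The threshold $p_0$.** We have not computed $p_0$. On balanced meshes it is not needed. There, a face of an element that touches smaller elements has no vertex in a larger element. Hence $H^2=0$, and Lemma 4.3 holds with $p_0=1$. The term with $R_*$ then disappears from (8).

**What is not proved.** In three dimensions without (E), we obtain only the bound $(1+\log p_{\max})^2$. The loss arises solely from the edge estimate in step 2 of Lemma 4.6. On unbalanced meshes with variable degree, the minimum rule may select a proper subspace of all conforming piecewise polynomials, and our results concern that subspace. Anisotropic refinement, incomparable degrees and robustness with respect to the contrast of $D$ are not covered. We have made no rounding error analysis and no numerical experiments.
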